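# THE NUMBER OF SEARCHES NEEDED TO CONSTRUCT AN OPTIMAL DESIGN

Claude

*Autonomous unpublished manuscript*

An optimal design algorithm learns about its design region by searches, each of which maximizes a quadratic form over the region. Suppose that there are $k\ge5$ parameters and that the final design must be supported on points found by searches. The worst-case number of searches needed for $D$- or $G$-efficiency $1-\varepsilon$ is shown to be of order $k^2\log(1+1/(k\varepsilon))$, apart from an additive $O(k\log^*k)$ in the upper bound. For $E$-optimality, and for the worst case over all information functions, the same holds with $\varepsilon^2$ in place of $\varepsilon$. The upper bounds are deterministic, and the lower bounds hold for all randomized algorithms. Arithmetic between searches is not counted.

*Key words and phrases.* Optimal design algorithms, oracle complexity, equivalence theorem, minimum volume ellipsoid, cutting planes.

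**1. Introduction.** Since Fedorov (1972) and Wynn (1970), most algorithms for approximate optimal designs have alternated between two operations. Weights are adjusted on a finite set, and the design region is searched for a point where a quadratic form is large. Wu (1978) brought such methods into one scheme, proved its convergence, and identified the search as the main difficulty. Adjusting weights is a finite convex problem, whereas a search is a global optimization over a region that may be infinite or only implicitly described. It is therefore natural to ask how many searches the best possible algorithm needs.

Several upper bounds are known. For $D$-optimality, the analysis of Khachiyan (1996) and the greedy start of Kumar and Yıldırım (2005) lead to $O(k/\varepsilon+k\log\log k)$ searches; see Todd (2016, Chapter 3). Cutting plane methods such as that of Vaidya (1996) give $O(k^2\log(k/\varepsilon))$; see also [26] for general convex minimization with a linear oracle. For covering semidefinite programs, which include $E$-optimality, Elbassioni, Makino and Najy (2022) obtain $O(k/\varepsilon^2)$ plus a term involving a logarithm of $k$ and of the data. Rates for the alternating scheme under other criteria are given by Schmid, Seufert and Bortz (2024).

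Much less is known from below. Arguments that count support points (Jaggi, 2013; Srivastava and Trevisan, 2018) cannot go beyond order $k^2$, by Carathéodory's theorem. The logarithmic bounds of Nemirovski and Yudin (1983) concern arbitrary convex functions. They do not apply directly here, since each design point contributes a matrix of rank one and a search may use any quadratic form.

This paper determines the number of searches up to constant factors and one additive term. Four algorithms are described in Section 2 and analysed in Section 3. The lower bounds are proved in Section 4. Consequences and open cases are collected in Section 5.

Let $\mathcal X\subset R^k$ be compact and span $R^k$. A design $\xi$ is a probability measure on $\mathcal X$, with $M(\xi)=\int xx^T\xi(dx)$. An *information function* $\phi$ is a nonnegative, nonzero, concave, positively homogeneous and upper semicontinuous function on the nonnegative definite matrices (Pukelsheim, 1993). The efficiency of $\xi$ is $\phi(M(\xi))/\max_{\xi'}\phi(M(\xi'))$. Put
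$$\psi_r(M)=(k^{-1}\operatorname{tr}M^r)^{1/r},\qquad \psi_0(M)=(\det M)^{1/k},\qquad\psi_{-\infty}(M)=\lambda_{\min}(M).$$
Kiefer's criteria are $\phi_p=\psi_{-p}$ for $0\le p\le\infty$. The values $p=0,1,\infty$ give $D$-, $A$- and $E$-optimality.

As usual, $d(x,\xi)=x^TM(\xi)^{-1}x$ and $\bar d(\xi)=\max_{\mathcal X}d(x,\xi)$. The $G$-efficiency $k/\bar d(\xi)$ is at most the $D$-efficiency, and it equals 1 at a $D$-optimal design (Kiefer and Wolfowitz, 1960).

DEFINITION 1. A *search* with a symmetric matrix $N$ returns a maximizer of $x^TNx$ over $\mathcal X$. Ties may be broken in any way, possibly depending on earlier searches. An *algorithm* knows $k$, $\varepsilon$ and the criterion, and learns about $\mathcal X$ only by searches. It may be adaptive and randomized, and it must output a design supported on returned points. We write $Q_\phi(k,\varepsilon)$ for the least $T$ such that some algorithm with at most $T$ searches attains efficiency $1-\varepsilon$ with probability at least $\frac12$, for every $\mathcal X$ and every way of breaking ties.

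Define
$$H(k,\varepsilon)=k^2\log\Big(1+\frac1{k\varepsilon}\Big),$$
which is of order $k/\varepsilon$ when $\varepsilon\ge1/k$. Let $\log^*k$ be the least $j\ge1$ for which the $j$-fold logarithm of $k$ is at most 1. For $k\ge5$ and $0<\varepsilon<1$ we prove
$$cH(k,\varepsilon)\le Q_D\le Q_G\le C\{H(k,\varepsilon)+k\log^*k\},\tag{1.1}$$
$$cH(k,\varepsilon^2)\le Q_E\le\sup_\phi Q_\phi\le C\{H(k,\varepsilon^2)+k\log^*k\}.\tag{1.2}$$
Here $c$ and $C$ are positive absolute constants, whose values may change from line to line. For matrices, $\langle A,B\rangle=\operatorname{tr}A^TB$, and $\|\cdot\|$, $\|\cdot\|_F$ are the operator and Frobenius norms. The space of symmetric matrices has dimension $q=k(k+1)/2$.

**2. Four algorithms.** The polar of $\phi$ is $\phi^\circ(N)=\inf_{M\succ0}\langle M,N\rangle/\phi(M)$. It is again an information function, and so is isotonic. For a compact spanning set $S\subset\mathcal X$ put
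$$\mathcal N(S)=\{N\succeq0: x^TNx\le1\text{ for all }x\in S\},\qquad W(S)=\max_{\mathcal N(S)}\phi^\circ .$$
The duality theorem (Pukelsheim, 1993, Chapter 7) states that the largest value of $\phi(M(\xi))$ over designs on $S$ is $1/W(S)$. Thus the best design on $S$, which can be computed without further searches, has efficiency $W(\mathcal X)/W(S)$. For $D$-optimality, $\phi^\circ=k\det^{1/k}$ and the maximizing $N$ is $(kM(\xi))^{-1}$, where $\xi$ is $D$-optimal on $S$.

A linear change of coordinates maps searches to searches and information functions to information functions. It preserves $D$- and $G$-efficiency. The *standard coordinates* of a nonsingular design $\xi$ are those in which $kM(\xi)=I$. If $\xi$ is supported on $S_0$ and $\bar d(\xi)\le2k$, then in these coordinates
$$|x|^2\le2\ \ (x\in\mathcal X),\qquad \operatorname{tr}N\le k\ \ (N\in\mathcal N(S),\ S\supset S_0).\tag{2.1}$$

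The first algorithm supplies a starting design.

ALGORITHM 1. Begin in any coordinates.

Step 1. For $t=1,\dots,k$, let $P_t$ be the orthogonal projection onto the complement of $x_1,\dots,x_{t-1}$. Search with $P_t$ and call the result $x_t$.

Step 2. Let $\xi$ be uniform on $x_1,\dots,x_k$. Pass to its standard coordinates and go to 1.

The second is Wu's alternating scheme, with the weights fully optimized and all points kept.

ALGORITHM 2. Take a finite spanning set $S$ and $0<\delta\le1$.

Step 1. Let $\xi$ be $D$-optimal on $S$. Search with $M(\xi)^{-1}$ and call the result $y$.

Step 2. If $d(y,\xi)\le(1+\delta)k$, stop. Otherwise add $y$ to $S$ and go to 1.

The last two apply to every $\phi$. They start from $S=S_0$, in coordinates satisfying (2.1).

ALGORITHM 3. Put $U=W(S)$ and $R=2k$.

Step 1. If $\log R\le\varepsilon$, stop. Otherwise put $\ell=UR^{-1/3}$.

Step 2. If $W(S)\le\ell$, put $U=\ell$ and go to 4.

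Step 3. Let $N$ maximize $\operatorname{tr}N^{1/2}$ over $\{N\in\mathcal N(S):\phi^\circ(N)\ge\ell\}$. Search with $N$, obtaining $y$. If $y^TNy>R^{1/3}$, add $y$ to $S$ and go to 2.

Step 4. Replace $R$ by $R^{2/3}$ and go to 1.

ALGORITHM 4. Take $\eta>0$ and a convex body $K_0$ of symmetric matrices. For $t=0,\dots,T-1$ do the following.

Step 1. Let $N_t$ be the centroid of $K_t$, and put $N^+=N_t+\eta I$. If $v^TN^+v\le0$ for some unit vector $v$, put $A_t=-vv^T$ and go to 4.

Step 2. Search with $N^+$ and add the result $y$ to $S$. If $y^TN^+y>1+4\eta$, put $A_t=yy^T/2$ and go to 4.

Step 3. Let $G$ be a supergradient of $\phi^\circ$ at $N^+$, and put $A_t=-G/\operatorname{tr}G$.

Step 4. Put $K_{t+1}=\{N\in K_t:\langle A_t,N-N_t\rangle\le0\}$.

REMARK. One pass of Algorithm 1 is a familiar greedy start, closely related to that of Kumar and Yıldırım (2005); the gain below comes from repeating it. Algorithm 3 is a level method (Lemaréchal, Nemirovskii and Nesterov, 1995) with the square root regularizer of Allen-Zhu, Liao and Orecchia (2015). Algorithm 4 is the centre of gravity method of Levin (1965) and Newman (1965). Its analysis uses Šidák's inequality to estimate a volume, as in Gluskin (1989).

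**3. Upper bounds.**

THEOREM 1. *Let $k\ge2$ and $0<\varepsilon<1$. There are deterministic algorithms, searching only with nonnegative definite matrices, that attain*

(i) *$G$-efficiency $1-\varepsilon$ in at most $C\{H(k,\varepsilon)+k\log^*k\}$ searches;*

(ii) *$\phi$-efficiency $1-\varepsilon$, for any given information function $\phi$, in at most $C\{H(k,\varepsilon^2)+k\log^*k\}$ searches.*

One lemma is needed for each algorithm. Let $M^*$ be the $D$-optimal information matrix on $\mathcal X$, and put $\Delta(\xi)=\log\det M^*-\log\det M(\xi)$. The inequality of the arithmetic and geometric means gives
$$\Delta(\xi)\le k\log(\bar d(\xi)/k).\tag{3.1}$$

LEMMA 1. *After $C\log^*k$ passes of Algorithm 1, $\Delta(\xi)\le10k$.*

PROOF. Consider one pass. Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $kM^*$ in the coordinates of that pass. As in the lemma of Dvoretzky and Rogers (1950),
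$$|P_tx_t|^2\ge\operatorname{tr}(P_tM^*)\ge k^{-1}\textstyle\sum_{j\ge t}\mu_j .$$
The new design $\xi'$ has $\det(kM(\xi'))=\prod_t|P_tx_t|^2$. Hence
$$\Delta(\xi')\le\sum_t\log\frac{k\mu_t}{\sum_{j\ge t}\mu_j}.$$

Group the eigenvalues by the integer $b=\lfloor\log\mu_t\rfloor$, and let group $b$ have $k\pi_b$ members. If $\mu_t$ is the $i$th from the end of its group, then $\sum_{j\ge t}\mu_j\ge i\mu_t/e$. A group of size $n$ therefore contributes at most $n\log(ek)-\log n!\le n(2+\log(k/n))$. With $g'=\Delta(\xi')/k$, this gives
$$g'\le2+\textstyle\sum_b\pi_b\log(1/\pi_b).\tag{3.2}$$
In particular $g'\le2+\log k$ after the first pass.

In a later pass the coordinates are standard for the previous design $\xi$. Then $k^{-1}\sum\log\mu_j=g$, where $g=\Delta(\xi)/k$. The equivalence theorem also gives $\sum1/\mu_j=\operatorname{tr}(M^{*-1}M(\xi))\le k$. Since $|\log\mu|\le\log\mu+2/\mu$, it follows that $\sum\pi_b|b|\le g+3$.

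The numbers $\frac13(1+|b|)^{-2}$ sum to less than 1. By the inequalities of Gibbs and Jensen, the entropy in (3.2) is thus at most $\log3+2\log(g+4)$. So
$$g'\le4+2\log(g+4).$$
The right side is an increasing contraction on $[0,\infty)$ with a fixed point below 10. Its second iterate is at most $\log g$ for all large $g$. The lemma follows. □

The next count is essentially Khachiyan's.

LEMMA 2. *If $S$ supports a design with $\Delta\le\Delta_0$, Algorithm 2 stops after at most $1+8\Delta_0/\delta^2$ searches.*

PROOF. Let $N$ and $N'$ be the matrices $(kM(\xi))^{-1}$ before and after $y$ is added. Let $\lambda_i$ be the eigenvalues of $N^{-1}N'$. Since $N'$ is feasible for the old set, $\sum\lambda_i\le k$. Since $y^TN'y\le1<y^TNy/(1+\delta)$, some $\lambda_i$ is below $1/(1+\delta)$. Therefore $\Delta$ decreases by
$$-\sum\log\lambda_i\ge\sum(\lambda_i-1-\log\lambda_i)\ge\log(1+\delta)-\frac\delta{1+\delta}\ge\frac{\delta^2}8.\qquad□$$

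LEMMA 3. *Algorithm 3 makes at most $Ck/\varepsilon^2$ searches and ends with $W(\mathcal X)\ge(1-\varepsilon)W(S)$.*

PROOF. At each visit to Step 1,
$$U/R\le W(\mathcal X)\le W(S)\le U.$$
Initially this follows from (2.1), since $N/(2k)\in\mathcal N(\mathcal X)$ for every $N\in\mathcal N(S)$. An exit through Step 2 clearly preserves it. After an exit through Step 3 we have $R^{-1/3}N\in\mathcal N(\mathcal X)$, so $W(\mathcal X)\ge UR^{-2/3}$. This proves the assertion about efficiency.

In Step 3 we have $W(S)>\ell$, so the feasible set contains a positive definite matrix. The maximizer is then positive definite, because $\operatorname{tr}N^{1/2}$ has infinite slope on moving from a singular matrix toward a positive definite one.

Let $N=P^2$ and $N'=P'^2$ be consecutive maximizers for the same $\ell$, with $P,P'\succ0$. Put $E=P-P'$. The first-order condition at $N$ is $\operatorname{tr}(P^{-1}N')\le\operatorname{tr}P$. Hence
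$$\operatorname{tr}P-\operatorname{tr}P'\ge\tfrac12\operatorname{tr}(P-2P'+P^{-1}N')=\tfrac12\|EP^{-1/2}\|_F^2 .$$
For the point $y$ just added, $b=|Py|>R^{1/6}$ and $|P'y|\le1$. Also $y^TPy\le\sqrt2\,b$. Thus
$$b(b-1)\le(Py)^TEy\le b\,\|EP^{-1/2}\|\,(\sqrt2\,b)^{1/2},$$
and consequently
$$\operatorname{tr}P-\operatorname{tr}P'\ge\frac{(b-1)^2}{3b}\ge\frac{(\log b)^2}3\ge\frac{(\log R)^2}{108}.$$

By (2.1), $0\le\operatorname{tr}P\le k$. So each value of $R$ accounts for at most $1+108k/(\log R)^2$ searches. The values of $\log R$ decrease geometrically from $\log 2k$ and exceed $\varepsilon$. Summing gives the result. □

LEMMA 4. *Suppose that, for every finite $S$ with $S_0\subset S\subset\mathcal X$, the body $K_0$ contains the Frobenius ball of radius $\eta\sqrt q$ about a maximizer of $\phi^\circ$ on $\mathcal N(S)$. If $T>3\log(\operatorname{vol}K_0/\eta^q)$, then Algorithm 4 ends with $W(S)\le(1+4\eta)W(\mathcal X)$.*

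PROOF. Suppose not, and let $N^*$ be such a maximizer for the final set $S$. We claim that
$$\|A_t\|_F\le1,\qquad\langle A_t,N_t-N^*\rangle\ge\eta\qquad\text{for all }t.\tag{3.3}$$
In Step 1 this holds because $N^*\succeq0$. In Step 2 it holds because $y^TN^*y\le1$ and $|y|^2\le2$.

In Step 3, $N^+/(1+4\eta)\in\mathcal N(\mathcal X)$, so $\phi^\circ(N^+)<\phi^\circ(N^*)$. The matrix $G$ is nonnegative definite and nonzero, and $\langle G,N^*-N^+\rangle\ge0$. Hence $\langle G,N^*-N_t\rangle\ge\eta\operatorname{tr}G$. This proves (3.3).

Let $\Pi$ be the set of symmetric $Z$ with $|\langle A_t,Z\rangle|\le\eta$ for all $t$, and with all $q$ coordinates in a fixed orthonormal basis bounded by $\eta$. By (3.3) and the hypothesis, $N^*+\Pi\subset K_T$.

Šidák's (1967) inequality states that the centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Take independent coordinates with standard deviation $\eta/2$. Each of the $T+q$ slabs has measure at least $0.95$, and the density is at most $(0.8/\eta)^q$. Therefore $\operatorname{vol}\Pi\ge0.95^T\eta^q$.

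On the other hand, a half-space bounded by a hyperplane through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume (Grünbaum, 1960). So $\operatorname{vol}K_T\le(1-1/e)^T\operatorname{vol}K_0$. Since $0.95/(1-1/e)>e^{1/3}$, this contradicts the choice of $T$. □

PROOF OF THEOREM 1. (i) Run Algorithm 1, and then Algorithm 2 with $\delta=1,\frac12,\frac14,\dots$, until $\delta\le\max(\varepsilon,1/k)$. In Lemma 2 we may take $\Delta_0=10k$ for the first run. By (3.1) we may take $\Delta_0=2k\delta$ for the others. The total is $O(k\log^*k+\min(k/\varepsilon,k^2))$ searches, which settles the case $\varepsilon\ge1/k$.

Let $\varepsilon<1/k$. In the standard coordinates of the current design, $|x|^2\le1+1/k$ on $\mathcal X$. For any larger set $S$, the maximizer $N^*$ of the determinant on $\mathcal N(S)$ therefore has $\log\det N^*\ge-1$ and $\operatorname{tr}N^*\le k$. Its eigenvalues satisfy $\sum(\lambda_i-1-\log\lambda_i)\le1$. Each is thus below 4, and $\lambda-1-\log\lambda\ge(\lambda-1)^2/8$ on $(0,4]$. Hence $\|N^*-I\|_F\le3$.

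Apply Lemma 4 to the $D$-criterion, with $\eta=k\varepsilon^2\le1/k$ and with $K_0$ the Frobenius ball of radius 4 about $I$. This ball has volume at most $(C/k)^q$. So
$$O\big(k^2\log(C/(k^2\varepsilon^2))\big)=O(H(k,\varepsilon))$$
searches give $\Delta\le4k^2\varepsilon^2$. A last run of Algorithm 2 with $\delta=\varepsilon$ takes at most $1+32k^2$ searches.

(ii) Algorithm 1, followed by Algorithm 2 with $\delta=1$, yields (2.1) in $O(k\log^*k)$ searches. If $\varepsilon\ge k^{-1/2}$, apply Lemma 3.

Otherwise take $\eta=\varepsilon/4$, and let $K_0$ be the ball of radius $2k$ about 0 in the trace norm. A Frobenius ball of radius $\eta\sqrt q\le\sqrt k$ has trace-norm radius at most $k$. By (2.1), the hypothesis of Lemma 4 holds.

Urysohn's inequality states that a convex body has no more volume than the Euclidean ball of the same mean width (Pisier, 1989, Chapter 1). For a standard Gaussian vector $\Gamma$ in the space of symmetric matrices, that ball has radius $2k\,E\|\Gamma\|/E\|\Gamma\|_F\le C\sqrt k$. Hence $\operatorname{vol}K_0\le(C/\sqrt k)^q$. Lemma 4 now gives
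$$T=O\big(k^2\log(C/(\varepsilon\sqrt k))\big)=O(H(k,\varepsilon^2)).\qquad□$$

**4. Lower bounds.**

THEOREM 2. *Let $k\ge5$ and $0<\varepsilon<1$. Then*
$$Q_{\phi_p}(k,\varepsilon)\ge c_pH(k,\varepsilon)\quad(0\le p<\infty),\qquad Q_E(k,\varepsilon)\ge cH(k,\varepsilon^2),$$
*where $c_p>0$ depends only on $p$. These bounds remain true if a search may maximize any continuous function on $R^k$ over $\mathcal X$.*

Revealing hidden random data a little at a time is a standard device; see Nemirovski and Yudin (1983) and Braun, Guzmán and Pokutta (2017). The difficulty here is that a freely chosen quadratic form can be aimed at the fine structure of the region. We prevent this by placing all the finer structure inside sets that might have belonged to the region but do not.

The region will consist of about $k/2$ independent *columns*. Each column has $J$ levels, and each level has $n$ *gates*. One gate at each level conceals all the later levels.

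Fix $p$. In this section constants may depend on $p$. Put
$$\kappa=1/(p+1),\qquad m=\lfloor k/2\rfloor,\qquad\theta=1/100,$$
with $\kappa=0$ for $p=\infty$. Take integers $J\ge1$ and $n\ge1$ with $2n+1\le k-m$. Define
$$\delta=\begin{cases}1/(200n),&p<\infty,\\ n^{-1/2},&p=\infty,\end{cases}\qquad a=a_0\theta^{2J},\qquad s_j=a\theta^j ,$$
where $a_0>0$ is a sufficiently small constant.

(i) *One column.* Split $R^{2n+1}$ into $n$ coordinate planes and a last coordinate vector $f$. The four signed coordinate vectors in plane $l$ are the *directions* of gate $l$.

For each level $j\le J$, choose a direction $\omega_{jl}$ for every gate $l$, and choose an index $l_j\in\{1,\dots,n\}$. All choices are uniform and independent. Put $\sigma_j=\sum_l\omega_{jl}$. Let $u_j$ be $\omega_{jl_j}$ rotated through a right angle in its plane.

Starting from $U_0=af$, $z_0=0$ and $L_0=0$, define
$$w_j=\sigma_j-a^{-1}\langle\sigma_j,U_{j-1}\rangle f,\qquad U_j=U_{j-1}+s_ju_j,\qquad z_j=z_{j-1}+\delta s_jw_j,$$
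$$y_j^\pm=\kappa z_j\pm U_j,\qquad L_j(y)=L_{j-1}(y)+2\delta s_j\langle w_j,y-\kappa z_{j-1}\rangle .$$
Then $\|w_j\|_\infty\le1$, $\|w_j\|_1\le2n$, $\langle w_j,\omega_{jl}\rangle=1$ and $\langle w_j,u_j\rangle=0$. Also $w_j\perp U_{j-1}$. For either sign, therefore,
$$L_j(y)-L_{j-1}(y)=2\delta s_j\langle w_j,y-y^\pm_{j-1}\rangle,\tag{4.1}$$
$$\|y_j^\pm-(y_{j-1}^\pm\pm s_ju_j)\|_1=\kappa\delta s_j\|w_j\|_1\le s_j/100.\tag{4.2}$$

We may write $L_J(y)=2\langle z_J,y\rangle+\tau$, with $\tau=-2\kappa\sum_j\langle z_j-z_{j-1},z_{j-1}\rangle$. Put $\zeta=a\delta\sqrt n$. Since $\sum_j|z_j-z_{j-1}|\le\zeta$,
$$|z_J|\le\zeta\le a,\qquad|\tau|\le2\kappa\zeta^2,\qquad\text{and}\quad\zeta^2\le a^2\delta\ \text{ if }p<\infty.\tag{4.3}$$

For a direction $\omega$ of any gate, let $B_j(\omega)$ be the set of pairs $(y,t)$ such that
$$\|y-y_{j-1}^\pm-s_j\omega\|_1\le s_j/16\ \text{ for one of the signs},\qquad-1\le t\le L_{j-1}(y)+\delta s_j^2 .$$
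This set depends only on $\omega$ and the choices at levels before $j$. The sets $B_j(\omega_{jl})$ are called *present*. The column is the union of all present sets and the two *final points* $(y_J^\pm,L_J(y_J^\pm))$.

LEMMA 5. (a) *Every point of a present set at level $j$ satisfies $t\le L_J(y)-\delta s_j^2/2$.*

(b) *The final points, and all sets $B_i(\omega)$ with $i>j$, lie in $B_j(u_j)\cup B_j(-u_j)$.*

PROOF. Suppose that $\|y-y_{j-1}^\pm-s_j\omega\|_1\le s_j/16$. By (4.2), $\|y-y_{i-1}^\pm\|_1\le3s_j$ for all $i>j$. So (4.1) gives
$$|L_J(y)-L_j(y)|\le6\delta s_j\textstyle\sum_{i>j}s_i\le\delta s_j^2/8 .$$
Applying (4.1) also at level $j$, we obtain
$$|L_J(y)-L_{j-1}(y)-2\delta s_j^2\langle w_j,\omega\rangle|\le\delta s_j^2/4.\tag{4.4}$$
For a present set $\langle w_j,\omega\rangle=1$, and (a) follows.

For (b), any $B_i(\omega)$ can be made present by changing a choice at level $i$. This alters neither that set nor $B_j(\pm u_j)$. So it is enough to consider a final point, or a point of a present set at a level $i>j$.

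Such a point has $t\le L_J(y)$, by (a). For the appropriate sign,
$$\|y-y_j^\pm\|_1\le\tfrac{17}{16}\textstyle\sum_{i>j}s_i\le s_j/90 .$$
By (4.2), $y$ is within $s_j/16$ of $y_{j-1}^\pm\pm s_ju_j$. Now (4.4) with $\omega=\pm u_j$ gives $t\le L_{j-1}(y)+\delta s_j^2/4$, as required. □

(ii) *The region.* Take $m$ independent columns. Let $O_1,\dots,O_m$ be independent, uniformly distributed $(k-m)\times(2n+1)$ matrices with orthonormal columns, independent of all other choices. Write $R^k=R^m\oplus R^{k-m}$, and map the point $(y,t)$ of column $i$ to
$$x_i(y,t)=\frac{(e_i,\ O_iy)}{\sqrt{1+|y|^2-t}}.$$
All pairs that occur have $|y|\le2a$ and $-1\le t\le7a^2$, so this map is well defined. Let $\mathcal X$ consist of these images and the sphere $\{(0,b):|b|=1\}$. It is compact and spans $R^k$. We identify each pair with its image.

(iii) *Answering the searches.* The matrices $O_i$ are revealed at the outset. Each unfinished column has a current level, initially 1, and all choices at its earlier levels have been revealed.

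To *open* gate $l$ at the current level $j$ is to reveal $\omega_{jl}$ and whether $l=l_j$. If $l=l_j$, all choices at level $j$ are revealed and the level is *completed*. The column then moves to the next level, or is *finished* if $j=J$.

The *known set* consists of the sphere, the present sets revealed so far, and the final points of finished columns. The *envelope* of an unopened gate at a current level $j$ is the union of $B_j(\omega)$ over its four directions. The known set is contained in $\mathcal X$. By Lemma 5(b), the rest of $\mathcal X$ is contained in the envelopes.

Suppose a continuous function is to be maximized. If its maximum on the known set is at least its maximum on every envelope, return the lexicographically first known maximizer. Otherwise open a gate whose envelope has the largest maximum, and repeat. The returned point maximizes the function over $\mathcal X$, so this is a legitimate way of answering.

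LEMMA 6. *If an algorithm makes at most $T\le nJm/100$ searches, then with probability at least $0.68$ fewer than $m/2$ columns are finished.*

PROOF. The searches and the gates chosen depend only on revealed data and the algorithm's own randomness. When a gate is opened, its direction is therefore conditionally uniform. With probability at least $\frac14$, the set that becomes known attains the largest envelope maximum. In that case the search is answered at once, because any new envelopes lie inside the old one by Lemma 5(b). The expected total number of openings is thus at most $4T$.

The index $l_j$ is conditionally uniform over the unopened gates of its level. An opening made when fewer than $n/2$ gates of that level are open completes the level with probability at most $2/n$. Every other completion is preceded by at least $n/2$ openings at the same level. So the expected number of completed levels is at most $(4/n)\cdot4T$.

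Finishing $m/2$ columns requires $Jm/2$ completions. By Markov's inequality this has probability at most $32T/(nJm)\le0.32$. □

(iv) *The loss of efficiency.* From now on, $z_i$, $U_i$ and $\tau_i$ denote the final values $z_J$, $U_J$ and $\tau$ in column $i$. Let $Z$ and $V$ be the matrices with columns $O_iz_i$ and $O_iU_i$.

A matrix whose $m\le k-m$ columns are independent uniform unit vectors in $R^{k-m}$ has expected operator norm at most an absolute constant (Vershynin, 2018, Theorems 3.4.6 and 4.6.1). By Markov's inequality, with probability at least $0.9$,
$$\|Z\|\le C\zeta\le Ca,\qquad\|V\|\le Ca.\tag{4.5}$$

LEMMA 7. *Suppose that (4.5) holds and fewer than $m/2$ columns are finished. Then every design on the known set has $\phi_p$-efficiency less than $1-a_0^2\delta\theta^{6J}/40$.*

PROOF. We use two facts about matrix means. The first is Hölder's inequality (Pukelsheim, 1993, Chapter 6),
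$$\langle M,N\rangle\ge k\,\phi_p(M)\,\psi_{1-\kappa}(N)\qquad(M,N\succeq0).\tag{4.6}$$
The second comes from expanding in the eigenvalues. For fixed finite $r$ and small $\|E\|$,
$$\log\psi_r(I+E)=\frac{\operatorname{tr}E}k+\frac{r-1}2\,\frac{\operatorname{tr}E^2}k+O\Big(\|E\|\frac{\operatorname{tr}E^2}k+\Big(\frac{\operatorname{tr}E}k\Big)^2\Big),\tag{4.7}$$
with a constant independent of $k$. Put $\Lambda=k^{-1}\sum_i(\tau_i+\kappa|z_i|^2)$.

We first exhibit a good design on $\mathcal X$. Give each final point $x_i(y,t)$ the mass $(1+|y|^2-t)/2$. These masses contribute the matrix
$$\begin{pmatrix}I&\kappa Z^T\\ \kappa Z&\kappa^2ZZ^T+VV^T\end{pmatrix}.$$
By (4.5) the lower right block is at most $I$. Add masses on the sphere to raise it to $I$, and call the resulting matrix $\widetilde M$. The mean of $t$ over the two final points of column $i$ is $2\kappa|z_i|^2+\tau_i$. So the total mass is $k-\sum_i(2\kappa|z_i|^2+\tau_i)$.

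For finite $p$, (4.3), (4.5) and (4.7) give
$$\log\phi_p(\widetilde M)=-\kappa\|Z\|_F^2/k+O(a^3\delta).$$
For $p=\infty$ the same formula holds, because $\widetilde M=I$. Dividing by the total mass gives a design $\xi^*$ with
$$\log\big(k\phi_p(M(\xi^*))\big)=\Lambda+O(a^3\delta).\tag{4.8}$$

We next bound the designs on the known set. Put $g_i=\delta s_J^2/2$ if column $i$ is unfinished, and $g_i=0$ otherwise. Define
$$N=I+\begin{pmatrix}\operatorname{diag}(g_i-\tau_i)&-Z^T\\-Z&0\end{pmatrix}.$$
Then $\|N-I\|\le Ca$, so $N\succ0$. On the sphere $x^TNx=1$. At $x=x_i(y,t)$,
$$x^TNx=\frac{1+|y|^2-(2\langle z_i,y\rangle+\tau_i-g_i)}{1+|y|^2-t}.$$
By Lemma 5(a), this is at most 1 throughout the known set.

For finite $p$, (4.7) gives
$$\log\psi_{1-\kappa}(N)=k^{-1}\textstyle\sum_ig_i-\Lambda+O(a^3\delta).$$
For $p=\infty$ the same formula holds, because $\psi_1(N)=1+k^{-1}\sum g_i$ and $\Lambda=0$. By (4.6), every design $\xi$ on the known set satisfies
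$$\log\big(k\phi_p(M(\xi))\big)\le\Lambda-k^{-1}\textstyle\sum_ig_i+O(a^3\delta).\tag{4.9}$$

More than $m/2\ge k/5$ columns are unfinished, so $k^{-1}\sum g_i\ge\delta s_J^2/10$. Also $a^3\delta=a_0\delta s_J^2$. For small $a_0$, comparison of (4.8) and (4.9) shows that the logarithm of the efficiency is at most
$$-\delta s_J^2/20=-a_0^2\delta\theta^{6J}/20.\qquad□$$

PROOF OF THEOREM 2. Put $\eta=\varepsilon$ if $p<\infty$, and $\eta=\varepsilon^2$ if $p=\infty$. There is a constant $c_1>0$ such that
$$n\eta\le c_1\theta^{12J}\tag{4.10}$$
implies $\varepsilon\le a_0^2\delta\theta^{6J}/40$.

Assume (4.10). All returned points lie in the known set. By Lemmas 6 and 7, an algorithm with at most $nJm/100$ searches succeeds on the random region with probability at most $0.32+0.1<\frac12$. It therefore fails Definition 1 on some fixed region. Hence $Q_{\phi_p}\ge cknJ$.

It remains to choose $n$ and $J$. The largest permitted $n$ is $\bar n=\lfloor(k-m-1)/2\rfloor$, which is at least $k/8$. If $\eta\le c_1\theta^{12}$, take $n=\min(\bar n,\lfloor c_1\theta^{12}/\eta\rfloor)$ and the largest $J$ satisfying (4.10).

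If $n<\bar n$, then $nJ\ge c/\eta\ge ck\log(1+1/(k\eta))$. If $n=\bar n$, then $J\ge c\log(1+1/(k\eta))$. In both cases $knJ\ge cH(k,\eta)$.

Finally, if $\eta>c_1\theta^{12}$, then $H(k,\eta)\le k/\eta\le Ck$. At least $k$ searches are always needed, since $\phi_p$ vanishes at singular matrices. □

**5. Consequences and open cases.** Theorems 1 and 2 give (1.1) and (1.2). They also give the following exact orders.

COROLLARY 1. *Let $k\ge5$ and $0<\varepsilon<1$.*

(i) *If $\varepsilon\le1/\log^*k$, then $Q_D$ and $Q_G$ are of order $H(k,\varepsilon)$.*

(ii) *If $\varepsilon^2\le1/\log^*k$, then $Q_E$ and $\sup_\phi Q_\phi$ are of order $H(k,\varepsilon^2)$.*

(iii) *If $\varepsilon\le k^{-2}$, then for each fixed $0\le p\le\infty$, $Q_{\phi_p}$ is of order $k^2\log(1/\varepsilon)$, with constants depending only on $p$.*

PROOF. In (i) and (ii), the term $k\log^*k$ is absorbed by $H$. In (iii), both $H(k,\varepsilon)$ and $H(k,\varepsilon^2)$ are of order $k^2\log(1/\varepsilon)$. □

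REMARKS. 1. For $1/k\le\varepsilon\le1/\log^*k$, the optimal order for $D$-optimality is attained by Algorithm 2 started from Algorithm 1. In this range no use of duality or randomization can improve on the classical alternating scheme by more than a constant factor.

2. Wu (1978) allows a search to return a point that is only approximately best. An exact answer is a permissible approximate one, so Theorem 2 applies to such searches too.

3. The lower bounds are not caused by large supports. The design $\xi^*$ in Lemma 7 can be taken to have at most $3k/2$ points, and it is better than every design on the points found. The searches are spent in locating those few points. The hard regions depend on $k$ and $\varepsilon$.

4. Two gaps remain. We do not know whether the term $k\log^*k$ is necessary when $\varepsilon$ is a constant. For $0<p<\infty$, which includes $A$-optimality, the order is placed between $H(k,\varepsilon)$ and $H(k,\varepsilon^2)+k\log^*k$, and these bounds need not agree when $\varepsilon>k^{-2}$.
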